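# Curse of Flatness in Deep Matrix Recovery: Depth Can Trap the Sub-gradient Method at Rank One

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma and Fattahi showed that the sub-gradient method (SubGM), with a constant step-size and small initialization, solves robust sparse regression with deep diagonal linear networks. Their experiments suggested that the same holds for deep matrix recovery with $\ell_1$-loss. We prove that their convergence guarantee does not extend to matrices at any depth $N\ge3$, even with arbitrarily many noiseless Gaussian measurements. Take any ground truth of rank at least two with a simple top singular value, a small step-size, and random initial weights polynomially smaller than that step-size. With probability bounded away from zero uniformly in the sample size, full-batch SubGM learns one singular direction and *never* learns a second. Adding $2d-1$ correctly labeled measurements of vanishing total weight brings this probability arbitrarily close to one. The iterates are held at a saddle that is flat to order exactly $N$. The cause is deterministic: the oscillation of SubGM across the kinks of the loss shrinks the unused weights faster than such a flat saddle can grow them.

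## 1 Introduction

Small initialization is the usual explanation for why deep linear models find simple solutions. The iterates move from one low-complexity saddle to the next, learning one component at a time. Greater depth makes these saddles flatter, which lengthens each stay but is not expected to make it permanent.

Ma and Fattahi [1] made this picture quantitative for the $\ell_1$-loss and $N$-layer diagonal networks. They showed that the loss can decrease only by $O(r^N)$ within distance $r$ of the balanced true solution. For $N\ge3$, they also showed that SubGM with step-size $\eta$ and initialization scale $\alpha$ reaches the error $O(N\eta\theta^\star_{\max}\vee\sqrt{d^2m}\,\alpha)$, where $m$ is the sample size. This guarantee places no lower bound on $\alpha$ in terms of $\eta$, and it uses the data only through a *direction-preserving property* of the sub-gradients. They observed similar behavior in deep matrix recovery and left the extension beyond linear regression as a conjecture.

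We show that, for matrices, flatness can turn an intermediate saddle into a permanent trap.

### 1.1 Our Contributions

- For every $N\ge3$, we prove that SubGM with $\alpha^{1/N}\le\eta^{1+\tau}$, for any fixed $\tau>0$, can stay at rank one forever. Under noiseless Gaussian measurements, this happens with a probability that does not vanish as $m\to\infty$.
- We construct an explicit design on which the failure probability is arbitrarily close to one. Its direction-preserving constant tends to zero, so no convergence proof in this regime can rest on that property alone.
- We show that the trap is not a local minimum. Its best descent within distance $r$ is of order $r^N$, the same order that protects the true solution in [1].

**Motivating Example.** Let $X^\star=\mathrm{diag}(1,0.9)$ and $N=3$. In the situations above, every iterate has error at least $0.9-\eta$. The following heuristic explains why.

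Once the first direction is learned, some residuals keep changing sign. To first order, each step multiplies the weights attached to an unused hidden unit by a matrix of the form below, with $\|g\|$ proportional to $\eta$. Two opposite steps do not cancel:

$$\begin{pmatrix}I&-g\\-g^\top&1\end{pmatrix}\begin{pmatrix}I&g\\g^\top&1\end{pmatrix}=\begin{pmatrix}I-gg^\top&0\\0&1-\|g\|^2\end{pmatrix}.$$

The residual signs restore the used unit, but nothing restores the unused ones. They shrink at a rate proportional to $\eta^2$, while the second singular direction grows them at a rate proportional to $\eta\alpha^{(N-2)/N}$. For $N=2$ the growth is faster. For $N\ge3$ and small $\alpha$, the shrinkage is faster.

## 2 Related Works

**Robust matrix recovery:** For the symmetric two-layer model, SubGM with a small spectral initialization and geometric step-sizes recovers the ground truth under Sign-RIP, the matrix form of the direction-preserving property [2]. For rank-one symmetric robust PCA, step-sizes of order $1/t$ give global convergence from almost every initialization [3]. Sub-gradient methods for deep factorizations are studied through sharpness in [4].

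**Deep linear models:** Incremental and greedy low-rank learning under gradient flow are studied in [5, 6]. Non-strict saddles at depth $N\ge3$ are characterized in [7]. We use the standard approximate conservation of layer imbalance [8], and the known reduction of the escape from the origin to a flow on a sphere [9].

**Attraction to saddles:** The closest work concerns *stochastic collapse*, in which gradient noise attracts SGD to smaller subnetworks, including saddles [10, 11]. With weight decay, SGD also moves from higher to lower rank [12]. The idea that a second-order contraction can outweigh an unstable direction comes from [10, 11]. Those results are local and are driven by sampling noise. We have no sampling noise, no label noise and no regularizer, and we follow the trajectory from a random initialization for all time. The oscillations of smooth deep linear networks studied in [13] require large steps, whereas ours persist for arbitrarily small steps.

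**Stability of SubGM:** Josz and Lai [14] prove that stable points of constant-step SubGM on semi-algebraic functions are local minima. Their neighborhood is fixed as $\eta\to0$, while the one we use shrinks with $\eta$, so the results are consistent. Our description of the oscillation by a torus rotation is borrowed from sigma-delta quantization [15].

**Notations:** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and set $\mathrm{Sign}(0)=[-1,1]$, $\varphi=\sqrt{2/\pi}$ and $n=2d-1$. The matrices $E_1,\dots,E_n$ are $e_1e_1^\top$, then $e_je_1^\top$ for $j\ge2$, then $e_1e_j^\top$ for $j\ge2$. Constants $c,C$ and those in $O(\cdot)$ never depend on $m,\eta,\alpha$ or the iteration. The symbol $o(1)$ denotes a quantity that tends to zero as $m\to\infty$, uniformly over the admissible data, $\eta$, $\alpha$ and iterations. A superscript $+$ denotes the next iterate.

## 3 Problem Formulation

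We observe $y_i=\langle A_i,X^\star\rangle$ for $i\le m$, where $X^\star\in\mathbb R^{d\times d}$. This is the outlier model of [1] with no outliers. For $\mathbf W=(W_1,\dots,W_N)$ with $W_l\in\mathbb R^{d\times d}$, let

$$\mathcal L(\mathbf W)=f(W_1\cdots W_N),\qquad f(X)=\frac1m\sum_{i=1}^m|y_i-\langle A_i,X\rangle|.$$

The negative sub-differential of $f$ is

$$\mathcal Q(X)=\Big\{\frac1m\sum_i s_iA_i:\ s_i\in\mathrm{Sign}(y_i-\langle A_i,X\rangle)\Big\}.$$

Put $h_Q(\mathbf W)=\langle Q,W_1\cdots W_N\rangle$ and $F_Q=\mathrm{id}+\eta\nabla h_Q$. Writing $X^{(t)}$ for the product of the layers at time $t$, SubGM is

$$\mathbf W^{(t+1)}=F_{Q_t}(\mathbf W^{(t)}),\qquad Q_t\in\mathcal Q(X^{(t)}).$$

**Assumption 1 (ground truth).** The singular values of $X^\star$ satisfy $1=\sigma_1>\sigma_2>0$.

By orthogonal invariance, we take $X^\star=\mathrm{diag}(1,\sigma_2,\dots,\sigma_d)$. Its best rank-one approximation is $X^\flat=e_1e_1^\top$.

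**Assumption 2 (initialization).** We have $\mathbf W^{(0)}=\alpha^{1/N}\mathbf G$, where $\mathbf G$ is independent of the data and has a fixed density.

This covers Gaussian initialization and random perturbations of the identity. Throughout, we fix $X^\star$, $N\ge3$ and $\tau\in(0,1]$, and consider the regime

$$0<\eta\le m^{-L},\qquad 0<\alpha^{1/N}\le\eta^{1+\tau}.\tag{1}$$

**Definition 1 (trapped trajectory).** SubGM is *trapped* at a rank-one matrix $X_\circ$ if:

1. every $X^{(t)}$, $t\ge0$, is within distance $\eta$ of a matrix of rank at most one;
2. $\|X^{(t)}-X_\circ\|\le\eta$ for all large $t$, and $\sigma_2(X^{(t)})\to0$ geometrically.

A trapped trajectory satisfies

$$\inf_{t\ge0}\|X^{(t)}-X^\star\|\ \ge\ \Big(\sum_{j\ge2}\sigma_j^2\Big)^{1/2}-\eta,$$

so no stopping rule can help.

## 4 Main Results

### 4.1 Failure of Sub-gradient Method

**Theorem 1 (Gaussian measurements).** Let the $A_i$ have i.i.d. standard Gaussian entries. There are $q>0$, $L$ and $m_0$ with the following property. For all $m\ge m_0$ and all $(\eta,\alpha)$ satisfying (1), with probability at least $q$, SubGM is trapped at a matrix $X_\circ$ with $\|X_\circ-X^\flat\|\le m^{-1/2}$.

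On the event that we construct, the global minima of $\mathcal L$ are exactly the true solutions, so the failure is purely algorithmic. The choice $\eta=m^{-L}$, $\alpha=\eta^{2N}$ satisfies (1). For large $m$, it also meets the step-size, scale and sample-size conditions of [1, Theorem 3], whose error bound then tends to zero. Hence that theorem has no matrix analogue with a failure probability that vanishes as $m\to\infty$.

The constant $q$ produced by our proof is very small when $d$ is large. A slight change of the design removes this limitation.

**Theorem 2 (failure with high probability).** For every $\delta>0$, there are $K_0$, $L$ and $m_0$ with the following property. Let $m\ge m_0$, let $A_i=K_0\sqrt{m-n}\,E_i$ for $i\le n$, and let the other $A_i$ be i.i.d. standard Gaussian. For all $(\eta,\alpha)$ satisfying (1), SubGM is trapped at $X_\circ=X^\flat$ with probability at least $1-\delta$.

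The $n$ special measurements are correctly labeled, and they change every sub-gradient by only $O(m^{-1/2})$.

### 4.2 Local Landscape Around the Trap

A network has *width one* if $W_l=c_l\,p_{l-1}p_l^\top$ for unit vectors $p_0,\dots,p_N$ and scalars $c_l\ge0$. Let $\mathcal V$ be the closed cone of these networks.

**Theorem 3 (flatness of the trap).** On the events constructed for Theorems 1 and 2, let $\mathbf W_\circ\in\mathcal V$ have product $X_\circ$ and norm at most $M$. Then $0\in\partial\mathcal L(\mathbf W_\circ)$. Moreover, there are $c,C>0$, depending on $X^\star,N,M$, such that for large $m$ and all $r\le c$,

$$-Cr^N\le\inf_{\|\mathbf W-\mathbf W_\circ\|\le r}\{\mathcal L(\mathbf W)-\mathcal L(\mathbf W_\circ)\}\le-cr^N.$$

**Remark 1.** The matrix experiments of [1] use $\eta=\alpha=10^{-3}$, which lies outside (1). Our results agree with those experiments. They show that a matrix guarantee must tie the initialization scale to the step-size.

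## 5 Proof Techniques

Define

$$\bar Q(X)=\varphi\frac{X^\star-X}{\|X^\star-X\|},\qquad \chi=\frac{\varphi}{\|X^\star-X^\flat\|},\qquad \chi'=\frac{1+\sigma_2}{2}\,\chi.$$

Note that $\|\bar Q(X^\flat)\|_{\rm op}=\chi\sigma_2<\chi'$.

**Definition 2 (direction-preserving data).** The data are *direction-preserving* if $\|Q-\bar Q(X)\|\le m^{-1/6}$ for all $X\ne X^\star$ and $Q\in\mathcal Q(X)$.

For large $m$, this makes $f$ 1-Lipschitz, with $X^\star$ as its only minimizer.

The trap is created by finer structure, which Definition 2 does not see. Let $\mathcal B$ be the set of rank-one matrices within distance $m^{-1/2}$ of $X^\flat$. For rank-one $X$, let $P_X$ be the orthogonal projection onto the tangent space of the rank-one manifold at $X$. Near $X^\flat$, fix orthogonal matrices $U_X,V_X$ that depend smoothly on $X$, equal $I$ at $X^\flat$, and satisfy $U_X^\top XV_X=\|X\|e_1e_1^\top$. The map

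$$\pi_X(A)=\big(\langle U_X^\top AV_X,E_j\rangle\big)_{j\le n}$$

gives orthonormal coordinates for $P_XA$.

Let $\mathcal M_{\epsilon,H}$ be the set of $\lambda\in[-\epsilon,\epsilon]^n$ for which the points $j(\lambda-\mathbf 1)$, $0\le j<H$, have discrepancy at most $\epsilon$ in the torus $\mathbb R^n/2\mathbb Z^n$. That is, the fraction of these points in any product of arcs is within $\epsilon$ of its normalized volume. By Weyl's equidistribution theorem [16], almost every $\lambda\in[-\epsilon,\epsilon]^n$ belongs to $\mathcal M_{\epsilon,H}$ for all large $H$.

**Definition 3 (right-angled corner).** Fix $\rho>0$, $\epsilon\le1/10$ and $H\in\mathbb N$. A matrix $X_\circ\in\mathcal B$ is a *corner* if the following hold for some $K\in[1,m^{2/3}]$ and some ordered set $\mathcal I$ of $n$ indices. Here $\pi=\pi_{X_\circ}$.

- **(C1)** For $i\in\mathcal I$, the residual at $X_\circ$ is zero and $\|A_i\|\le2K$. For $i\notin\mathcal I$, the residual has modulus at least $m^{-n-2}$, its sign is denoted by $s_i^\circ$, and $\|A_i\|\le m$.
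- **(C2)** The matrix $\mathsf B$ with rows $\pi(A_i)/K$, $i\in\mathcal I$, satisfies $\|\mathsf B-I\|_{\rm op}\le\epsilon$.
- **(C3)** For some $\lambda\in\mathcal M_{\epsilon,H}$, the matrix $Q_\circ=\frac1m\big(\sum_{i\in\mathcal I}\lambda_iA_i+\sum_{i\notin\mathcal I}s_i^\circ A_i\big)$ satisfies $\pi(Q_\circ)=0$.
- **(C4)** If $\|Z\|\le\rho$ and $\|Z-P_{X_\circ}Z\|\le\rho\|Z\|$, then every $Q\in\mathcal Q(X_\circ+Z)$ satisfies
$$\langle Q_\circ-Q,Z\rangle\ge\chi'\|Z\|^2+\|Z\|/m.$$

Since $Q_\circ\in\mathcal Q(X_\circ)$, direction-preserving data have $\|Q_\circ\|_{\rm op}=\chi\sigma_2+o(1)$.

**Proposition 1 (corners trap SubGM).** For every $\rho>0$, there are $\epsilon>0$, $L$, and an open set $\mathcal G$ of full Lebesgue measure with the following property. Fix $H$ and a compact set $\mathcal G_0\subset\mathcal G$, and let $m$ be large. If the data are direction-preserving and have a corner $X_\circ$, then for all $(\eta,\alpha)$ satisfying (1) and almost every $\mathbf G\in\mathcal G_0$, SubGM is trapped at $X_\circ$.

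### 5.1 Proof Sketch of Theorems 1 and 2

**Reaching the corner.** From almost every initial direction, the network leaves the origin close to $\mathcal V$. It then approaches $X_\circ$, while its distance to $\mathcal V$ stays far below $\eta$.

**Oscillation.** Near $X_\circ$, only the $n$ residuals in $\mathcal I$ change sign. In suitable coordinates the update is $\theta^+\approx\theta-\mathrm{sign}(\theta)+\lambda$. Modulo 2 this is a rotation, so its time averages can be computed.

**Collapse.** We rotate the hidden layers at each step and remove the first-order oscillation by a change of variables. The weights that connect unused units to the used one then contract at a rate of order $(\eta K/m)^2$. Condition (C2) matters here, because correlations between different kinks enter at the same order as the contraction.

**Corners occur.** There are about $m^n$ choices of $\mathcal I$. The set $\mathcal B$ has volume about $m^{-n/2}$, and (C3) has probability about $m^{-n/2}$. Thus the expected number of corners is bounded below. Proposition 1 implies that there is at most one corner, so this expectation is a probability.

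## 6 Conclusion

The flatness that keeps SubGM near the true solution of a deep diagonal model can keep it at a wrong solution of a deep matrix model forever. Smaller initialization, more samples and cleaner labels do not remove the obstruction.

We have not determined whether the failure probability for purely Gaussian data tends to one as $d$ grows. We have also not proved that (1) is sharp: the heuristic of Section 1 suggests the threshold $\alpha^{(N-2)/N}\approx\eta$, up to factors of $m$, which our condition approaches only for $N=3$. Decaying step-sizes are not covered.

## References

[1] J. Ma and S. Fattahi. Blessing of nonconvexity in deep linear models: Depth flattens the optimization landscape around the true solution. arXiv:2207.07612.

[2] J. Ma and S. Fattahi. Global convergence of sub-gradient method for robust matrix recovery: Small initialization, noisy measurements, and over-parameterization. arXiv:2202.08788.

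[3] Z. Cai, L. Lai and T. Li. Global convergence of the subgradient method for robust signal recovery. arXiv:2601.10062.

[4] Robust deep low-rank optimization: Relative weak convexity, sharpness, subgradient methods. arXiv:2612.38978.

[5] S. Arora, N. Cohen, W. Hu and Y. Luo. Implicit regularization in deep matrix factorization. NeurIPS, 2019.

[6] Z. Li, Y. Luo and K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: Greedy low-rank learning. ICLR, 2021.

[7] E. M. Achour, F. Malgouyres and S. Gerchinovitz. The loss landscape of deep linear neural networks: A second-order analysis. arXiv:2107.13289.

[8] S. Du, W. Hu and J. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. NeurIPS, 2018.

[9] A. Kumar and J. Haupt. Early directional convergence in deep homogeneous neural networks for small initializations. TMLR, 2025.

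[10] F. Chen, D. Kunin, A. Yamamura and S. Ganguli. Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks. arXiv:2306.04251.

[11] L. Ziyin, B. Li, T. Galanti and M. Ueda. Type-II saddles and probabilistic stability of stochastic gradient descent. arXiv:2303.13093.

[12] Z. Wang and A. Jacot. Implicit bias of SGD in $L_2$-regularized linear DNNs: One-way jumps from high to low rank. arXiv:2305.16038.

[13] A. Ghosh, S. M. Kwon, R. Wang, S. Ravishankar and Q. Qu. Learning dynamics of deep linear networks beyond the edge of stability. arXiv:2502.20531.

[14] C. Josz and L. Lai. Lyapunov stability of the subgradient method with constant step size. arXiv:2211.14850.

[15] R. M. Gray. Spectral analysis of quantization noise in a single-loop sigma-delta modulator with dc input. IEEE Trans. Commun., 1989.

[16] L. Kuipers and H. Niederreiter. *Uniform Distribution of Sequences*. Wiley, 1974.

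[17] S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. Seminari di Geometria, Bologna, 1984.

[18] J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan and B. Recht. First-order methods almost always avoid strict saddle points. Math. Program., 2019.

[19] Y. Plan and R. Vershynin. Dimension reduction by random hyperplane tessellations. Discrete Comput. Geom., 2014.

[20] J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

---

## Appendix A. Proofs of Landscape Analysis

We prove Theorem 3 for any direction-preserving data with a corner. Rotate the coordinates by $U_{X_\circ},V_{X_\circ}$, so that $X_\circ=\sigma_\circ e_1e_1^\top$ with $\sigma_\circ=1+o(1)$.

A nearby rank-one matrix $X_\circ+Z$ is determined by $\xi=\pi(Z)=(\xi_1,\xi_{\rm col},\xi_{\rm row})$. Indeed, $Z=Z_T+Z_\perp$, where $Z_T=P_{X_\circ}Z$ and $Z_\perp$ has lower-right block $\xi_{\rm col}\xi_{\rm row}^\top/(\sigma_\circ+\xi_1)$. Its nuclear norm therefore satisfies

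$$\|Z_\perp\|_*\le\big(\tfrac12+O(\|\xi\|)+o(1)\big)\|\xi\|^2.\tag{2}$$

By (C3), the first row and column of $Q_\circ$ vanish. Hence $\nabla h_{Q_\circ}(\mathbf W_\circ)=0$, and $\mathbf W_\circ$ is critical.

**Lower bound.** If $X_\circ+Z$ has rank one and $Z$ is small, integrating (C4) along the segment and using (2) gives

$$f(X_\circ+Z)-f(X_\circ)\ge\tfrac12\chi'\|Z\|^2-\langle Q_\circ,Z_\perp\rangle\ge0.$$

Now let $\|\mathbf W-\mathbf W_\circ\|\le r$ and $X=W_1\cdots W_N$. Then

$$\sigma_1(X)\sigma_2(X)\le\prod_l\sigma_1(W_l)\sigma_2(W_l)\le Cr^N,\qquad\sigma_1(X)\ge\tfrac12.$$

So $X$ is within $Cr^N$ of a rank-one matrix near $X_\circ$. The bound follows because $f$ is 1-Lipschitz.

**Upper bound.** Rotate the hidden layers so that every layer of $\mathbf W_\circ$ is a multiple of $e_1e_1^\top$, and add $rN^{-1/2}e_2e_2^\top$ to each. The product becomes $X_\circ+(rN^{-1/2})^Ne_2e_2^\top$. Along this segment, Definition 2 gives $\langle Q,e_2e_2^\top\rangle\ge\chi\sigma_2/2$. Hence $f$ decreases by at least $cr^N$. ∎

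## Appendix B. Proofs of Convergence Analysis

This appendix proves Proposition 1. We choose small constants $\rho_1,\phi,r_0,\epsilon$ in this order, then a large $L$, and finally a large $m$. The constants that multiply these four small parameters depend only on $X^\star$ and $N$.

### B.1 Preliminaries

**Ties.** Each of the finitely many polynomial maps $F_Q$ with signs in $\{\pm1\}$ has Jacobian determinant 1 at the origin. So preimages of null sets under these maps are null. Each residual is a nonzero polynomial in $\mathbf W$. Hence, for almost every $\mathbf G$, no residual ever vanishes along the trajectory. We assume this from now on.

**Width-one networks.** For every $Q$, we have $F_Q(\mathcal V)\subset\mathcal V$. The cone $\mathcal V$ is a smooth manifold wherever all $c_l>0$. Write the product of a width-one network as $\bar X=\sigma uv^\top$, where $\sigma=\prod_l c_l$, $u=p_0$ and $v=p_N$. When the $c_l$ are bounded above and below, one step gives

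$$\bar X^+=\bar X+\eta\sigma^2\Big(c_1^{-2}Qvv^\top+c_N^{-2}uu^\top Q+\sum_{1<l<N}c_l^{-2}uu^\top Qvv^\top\Big)+O(\eta^2).\tag{3}$$

The bracket depends on $Q$ only through $P_{\bar X}Q$. For $u=v=e_1$, the coefficient of $\eta$ acts on the tangent coordinates of $Q$ by the diagonal matrix

$$\Lambda=\sigma^2\,\mathrm{diag}\Big(\sum_{l=1}^Nc_l^{-2},\ c_1^{-2}I_{d-1},\ c_N^{-2}I_{d-1}\Big).$$

For any network, multilinearity gives

$$\|W_l^+\|^2=\|W_l\|^2+2\eta h_Q(\mathbf W)+\eta^2\|\nabla_{W_l}h_Q\|^2.\tag{4}$$

**Block coordinates.** A *hidden rotation* replaces $(W_l,W_{l+1})$ by $(W_lR,R^\top W_{l+1})$ for an orthogonal matrix $R$. It commutes with SubGM and preserves the product.

Entries of $W_1$ and $W_N$ have one hidden index, and the other entries have two. Call an entry *core*, *coupling* or *idle* according as zero, one or two of its hidden indices differ from 1. The core entries form a width-one network $\bar{\mathbf W}$. For each hidden layer $l$, form the matrix

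$$S_l=\begin{pmatrix}a&Y\\b&z^\top\end{pmatrix},\qquad a\in\mathbb R^k,\quad b\in\mathbb R,$$

and the vector $g\in\mathbb R^k$ as follows, with $\mu=\sigma/(c_lc_{l+1})$.

| Hidden layer | $k$ | Top block $(a\ \ Y)$ | Bottom row $(b\ \ z^\top)$ | $g$ |
|---|---|---|---|---|
| $l=1$ | $d$ | $W_1$ | first column of $W_2$ | $\eta\mu\,Qv$ |
| $1<l<N-1$ | $1$ | first row of $W_l$ | first column of $W_{l+1}$ | $\eta\mu\,u^\top Qv$ |
| $l=N-1$ | $d$ | $W_N^\top$ | first row of $W_{N-1}$ | $\eta\mu\,Q^\top u$ |

The pairs $(a,b)$ are core, and the pairs $(Y,z)$ list every coupling entry exactly once. Sorting the monomials of $h_Q$ by their hidden indices gives

$$\eta h_Q(\mathbf W)=\eta h_Q(\bar{\mathbf W})+\sum_l g_l^\top Y_lz_l+\eta\,\mathcal R(\mathbf W).\tag{5}$$

Every monomial of $\mathcal R$ has at least three non-core factors, of which at least two are coupling entries.

### B.2 Stage 1: Leaving the Origin

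Let $h=h_{\bar Q(0)}$. Let $\mathcal O$ be the set of width-one networks with all $c_l=N^{-1/2}$ and $p_0=p_N=e_1$.

**Lemma 1 (escape direction).** The set $\mathcal O$ is the set of maximizers of $h$ on the unit sphere. For almost every initial point, the direction of the solution of $\dot{\mathbf W}=\nabla h(\mathbf W)$ converges to a point of $\mathcal O$.

*Proof.* Along the flow, $h$ is nondecreasing and $\frac{d}{dt}\|\mathbf W\|^2=2Nh$. Let $\mathcal K_R$ be the set of points of norm at most $R$ whose forward orbits stay in $\{h\le0\}$. The time-one map $\Phi$ sends $\mathcal K_R$ into itself. It preserves volume, because $h$ is affine in each entry and so $\nabla h$ is divergence-free. Thus $\int_{\mathcal K_R}(h\circ\Phi-h)=0$. The integrand is positive outside the null set of critical points, so $\mathcal K_R$ is null. Therefore $h$ becomes positive on almost every orbit.

After a time change, the direction follows the gradient ascent flow of $h$ on the sphere. Bounded analytic gradient flows converge to a critical point [17]. Moreover, for a $C^1$ diffeomorphism, only a null set of points converges to fixed points whose differential has an eigenvalue of modulus greater than one [18]. So for almost every initial point, the limit has $h>0$ and a negative semidefinite spherical Hessian.

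At such a point, $\nabla h=\nu\mathbf W$ with $\nu>0$. The identity $W_l^\top\nabla_lh=(\nabla_{l+1}h)W_{l+1}^\top$ gives $W_l^\top W_l=W_{l+1}W_{l+1}^\top$. Hence the layers have compatible thin SVDs $W_l=U_{l-1}\Sigma U_l^\top$. The equations for the first and last layers say that the columns of $U_0,U_N$ are singular pairs of $\bar Q(0)$, with singular values $q_j=\nu\Sigma_{jj}^{2-N}$. Thus $h=\sum_jq_j\Sigma_{jj}^N$.

If $\Sigma$ has at least two entries, then $h$ has positive second derivative along the path $(\Sigma_{11}^2+s,\Sigma_{22}^2-s)$, because $N>2$. If $\Sigma$ has one entry and its singular pair is not the top pair, then rotating both vectors toward the top pair gives a positive second derivative. Only $\mathcal O$ remains. ∎

Choose $\iota\in(0,h_{\max}/2)$ so small that $[h_{\max}-\iota,h_{\max})$ contains no spherical critical value, and so that the subset $\{h\ge h_{\max}-\iota\}$ of the sphere lies within $\phi$ of $\mathcal O$. Let $\mathcal G$ be the set of initial points whose flow direction enters $\{h>h_{\max}-\iota/2\}$. This set is open and has full measure.

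While $\alpha^{-1/N}\mathbf W$ is bounded, it follows an Euler scheme for this flow, with step $\eta\alpha^{(N-2)/N}=o(1)$ and a vector-field error of $o(1)$. By compactness of $\mathcal G_0$, there is an iteration $t_0$ at which $\|\mathbf W\|\asymp\alpha^{1/N}$ and the direction lies in $\{h>h_{\max}-\iota/2\}$. Until then, $\|\mathbf W\|=O(\alpha^{1/N})$.

Write $r=\|\mathbf W\|$, $\hat{\mathbf W}=\mathbf W/r$ and $\eta_t=\eta r^{N-2}$. While $r\le r_0$, we have $Q_t=\bar Q(0)+O(r_0)+o(1)$, and so

$$h(\hat{\mathbf W}^+)=h(\hat{\mathbf W})+\eta_t\big(\|\mathrm{grad}\,h(\hat{\mathbf W})\|^2+O(r_0)+o(1)\big),$$

$$\log r^+=\log r+\eta_t\big(Nh(\hat{\mathbf W})+O(r_0)+o(1)\big).$$

The spherical gradient is bounded below on $\{h_{\max}-\iota\le h\le h_{\max}-\iota/2\}$. For small $r_0$, the direction therefore stays within $\phi$ of $\mathcal O$, and $\log r^+\ge\log r+c\eta_t$. Let $t_1$ be the first iteration with $r\ge r_0$.

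**Distance to $\mathcal V$.** At a point of $\mathcal O$, rotated so that all $p_l=e_1$, the tangent space of $\mathcal V$ contains all core variations and all infinitesimal hidden rotations. A normal vector thus has zero core and satisfies $Y_l^\top a_l+b_lz_l=0$. For $Q=\bar Q(0)$, each $g_l$ is a positive multiple of $a_l$, so $g_l^\top Y_lz_l\le0$. By (5), the Hessian of $h$ is nonpositive on the normal space.

Let $\mathbf W'$ be a nearest point to $\mathbf W$ in $\mathcal V$. Then $\mathbf W'/r$ is within $2\phi$ of $\mathcal O$, and $\mathbf W-\mathbf W'$ is normal to $\mathcal V$ at $\mathbf W'$. Normal spaces and Hessians vary in a Lipschitz way, so

$$\mathrm{dist}(\mathbf W^+,\mathcal V)\le\|F_{Q_t}(\mathbf W)-F_{Q_t}(\mathbf W')\|\le\big(1+C\eta_t(\phi+r_0+o(1))\big)\,\mathrm{dist}(\mathbf W,\mathcal V).$$

Compare this with $\log r^+\ge\log r+c\eta_t$, taking $\phi$ and $r_0$ small in terms of $\tau$. For $t\le t_1$, we obtain

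$$\mathrm{dist}(\mathbf W^{(t)},\mathcal V)\le C(\alpha^{1/N})^{1-\tau/4}\le C\eta^{1+\tau/2}.\tag{6}$$

Finally, $\sum_t\eta_t^2r^2\le C\eta\sum_t\big((r^+)^2-r^2\big)=O(\eta)$. By (4), the squared layer norms at $t_1$ differ by $O(\eta)$.

### B.3 Stage 2: Reaching the Corner

Start a *shadow* network at a nearest point to $\mathbf W^{(t_1)}$ in $\mathcal V$, and update it with the same maps $F_{Q_t}$. In this subsection, $\bar X,\sigma,u,v,c_l$ refer to the shadow.

We show by induction that $\sigma$ stays bounded above and below, and that the stage lasts $O(\eta^{-1}\log m)$ iterations. As long as this holds, each step multiplies the distance to the shadow by at most $1+C\eta$. Together with (4) and (6), this gives, for large $L$,

$$\|\mathbf W-\text{shadow}\|\le m^C\eta^{1+\tau/2}\le\eta^{1+\tau/3},\qquad c_l=\sigma^{1/N}+O(\eta\log m).\tag{7}$$

**Approach.** Put $\eta'=\eta\varphi\sigma^{1-2/N}/\|X^\star-\bar X\|$, which is of order $\eta$. By (7) and Definition 2,

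$$u^+=u+\eta'\big((I-uu^\top)X^\star v+o(1)\big),\qquad v^+=v+\eta'\big((I-vv^\top)X^{\star\top}u+o(1)\big),$$

$$\log\sigma^+=\log\sigma+N\eta'\big(u^\top X^\star v-\sigma+o(1)\big).$$

Choose $\rho_2<\min\{\rho_1/8,1-\sigma_2\}$ so that $u^\top X^\star v\ge1-\rho_2$ implies $\|uv^\top-X^\flat\|\le\rho_1/4$. For small $\phi$, we have $u^\top X^\star v\ge1-\rho_2/2$ at time $t_1$.

The first two updates are a perturbed gradient ascent of $u^\top X^\star v$ on a product of spheres. This function has no critical value in $[1-\rho_2,1)$, so it stays above $1-\rho_2$. Then $\log\sigma$ increases by at least $c\eta$ per step until $\sigma\ge1-\rho_1/4$. After $O(1/\eta)$ iterations, $\|\bar X-X_\circ\|\le\rho_1$.

**Local convergence.** From now on we use the coordinates of Appendix A, with $Z=\bar X-X_\circ$ and $\xi=\pi(Z)$. Let

$$\Lambda_\circ=\sigma_\circ^{2-2/N}\mathrm{diag}(N,1,\dots,1),\qquad V=\xi^\top\Lambda_\circ^{-1}\xi.$$

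Suppose that $\sqrt\eta\le\|\xi\|\le\sqrt N\rho_1$. Since $P_{X^\flat}\bar Q(X^\flat)=0$, we have $\|P_{\bar X}Q_t\|=O(\rho_1)+o(1)$. By (3) and (7),

$$V^+-V=2\eta\langle Q_t,P_{\bar X}Z_T\rangle+\eta\big(O(\rho_1)+o(1)\big)\|\xi\|^2+O(\eta^2\log m).$$

Differentiating the rank-one curve with coordinates $s\xi$ at $s=1$ gives a tangent vector at $\bar X$ of the form $Z_T+2Z_\perp+O(\|\xi\|^3)$. Also, $P_{\bar X}Z_\perp=O(\|\xi\|^3)$. Therefore $P_{\bar X}Z_T=Z+Z_\perp+O(\|\xi\|^3)$. Using $\pi(Q_\circ)=0$, we get

$$\langle Q_t,P_{\bar X}Z_T\rangle=-\langle Q_\circ-Q_t,Z\rangle+\langle Q_\circ+Q_t,Z_\perp\rangle+O(\|\xi\|^3).$$

For small $\rho_1$, condition (C4) applies to $X^{(t)}-X_\circ=Z+O(\eta)$. So the first term is at most $-\chi'\|\xi\|^2-\|\xi\|/m+O(\eta)$. By (2), the second term is at most $(\chi\sigma_2+O(\rho_1)+o(1))\|\xi\|^2$. Since $\chi'>\chi\sigma_2$ and $\eta\log m=o(\|\xi\|/m)$,

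$$V^+\le V-c\eta\big(V+\sqrt V/m\big).$$

Thus $\|\xi\|$ stays below $\sqrt N\rho_1$, and $\sqrt V+1/m$ shrinks by a factor $1-c\eta/2$ per step. Within $O(\eta^{-1}\log m)$ iterations, we reach a time $t_2$ with $\|\xi\|\le\sqrt\eta$. This completes the induction.

### B.4 Stage 3: The Trap

Set

$$\beta=\eta^{1+\tau/4},\qquad\gamma=\eta K/m.$$

For large $L$, both $\eta\beta$ and $\beta^2$ are $o(\gamma^2)$. From now on, $\bar X,\sigma,u,v,c_l$ and $\xi$ refer to the core of the actual network.

At time $t_2$, rotate the hidden layers so that the shadow has $p_1=\dots=p_{N-1}=e_1$ and $u,v\approx e_1$. By (7), the non-core entries are $o(\beta)$ and $c_l=1+o(1)$. We work up to the first time that one of the following conditions fails, and show that there is no such time:

$$(30d)^{-N}\le c_l^2\le30d,\qquad\|\text{non-core entries}\|\le\beta,\qquad\|\xi\|\le\eta^{1/2}\log m.\tag{8}$$

**Lemma 2 (re-alignment).** Suppose that the $c_l$ are bounded above and below and the non-core entries are $O(\beta)$. Let $\omega=\max_l\|z_l\|$. There are hidden rotations after which every $z_l$ is zero. They replace $Y_l$ by $Y_l-a_lz_l^\top/b_l+O(\beta\omega)$, and change the core and idle entries by $O(\beta\omega)$.

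*Proof.* We look for new first basis vectors proportional to $(1,w_l)$. All $z_l$ vanish in the new bases if

$$W_{l+1}(1,w_{l+1})\parallel(1,w_l)\quad(l\le N-2),\qquad W_{N-1}^\top(1,w_{N-2})\parallel(1,w_{N-1}).$$

Each condition has the form $w_l=(z_l+D_lw_{l'})/(b_l+d_l^\top w_{l'})$, where $l'$ is adjacent to $l$ and $D_l,d_l=O(\beta)$. This system is a contraction on a ball of radius $C\omega$. Its solution satisfies $w_l=z_l/b_l+O(\beta\omega)$. The corresponding rotations are

$$I+\begin{pmatrix}0&-w_l^\top\\w_l&0\end{pmatrix}+O(\omega^2).$$

Their first-order action on the core produces the term $-a_lw_l^\top$ in $Y_l$. Every other change to the $Y_l$, core or idle entries is $O(\beta\omega+\omega^2)=O(\beta\omega)$. ∎

Apply Lemma 2 at time $t_2$ and after every later step, so that $z_l=0$ before each step. Let $\zeta$ be the total norm of the $Y_l$. By (5), one step changes $Y$ by $O(\eta\beta\zeta)$ and creates $z=Y^\top g+O(\eta\beta\zeta)=O(\eta\zeta)$. After re-alignment,

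$$\bar{\mathbf W}^+=F_{Q_t}(\bar{\mathbf W})+O(\eta\beta\zeta),\qquad Y^+=Y-\frac{a^+g^\top Y}{b^+}+O(\eta\beta\zeta).\tag{9}$$

Moreover, the idle entries change by $O(\eta\beta\zeta)$ per step, and $X^{(t)}=\bar X+O(\zeta^2)$.

#### Signal Dynamics

For large $L$, (C1) and (8) show that the signs outside $\mathcal I$ equal $s_i^\circ$. Let $s\in\{\pm1\}^n$ be the signs in $\mathcal I$. By (C3),

$$\eta\,\pi(Q_t)=\gamma\,\mathsf B^\top(s-\lambda).$$

Define $\theta=-\gamma^{-1}(\Lambda\mathsf B^\top)^{-1}\xi$. By (3) and (9), we have $\xi^+=\xi+\eta\Lambda\pi(Q_t)+O(\eta\|\xi\|+\eta^2)$ and $\Lambda^+=\Lambda+O(\eta)$. Hence

$$\theta^+=\theta-s+\lambda+O(\eta\|\theta\|+\eta m)=\theta-s+\lambda+o(1).\tag{10}$$

The vector of residuals in $\mathcal I$ equals

$$-K\mathsf B\xi+O\big(K(\|\xi\|^2+\beta^2)\big)=K\gamma\big(\mathsf B\Lambda\mathsf B^\top\theta+o(1)(1+\|\theta\|)\big).$$

The matrix $\Lambda$ is diagonal, with entries bounded above and below. So (C2) gives

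$$s_i=\mathrm{sign}(\theta_i)\quad\text{whenever}\quad|\theta_i|\ge C\epsilon(1+\|\theta\|_\infty).\tag{11}$$

Combining (10) and (11),

$$\|\theta^+\|_\infty\le\max\big\{\|\theta\|_\infty-1,\ 1+C\epsilon(1+\|\theta\|_\infty)\big\}+2\epsilon.$$

For small $\epsilon$, the norm $\|\theta\|_\infty$ decreases by at least $1/2$ per step while it exceeds 2. From some time $t_3\le t_2+O(m\eta^{-1/2})$ onward, it is at most $1+C\epsilon$.

Between $t_2$ and $t_3$ we have $\xi=O(\sqrt\eta)$. Since $\eta(t_3-t_2)=o(1)$, we also keep $c_l=1+o(1)$ and non-core entries of size $o(\beta)$ on this interval. After $t_3$, we have $\xi=O(\gamma)$.

**Lemma 3 (time averages).** Over any $H$ consecutive iterations after $t_3$, the averages of $ss^\top$ and $\theta s^\top$ are $I+O(\epsilon)$ and $\frac12I+O(\epsilon)$, respectively.

*Proof.* Let the window start at time $t$, and let $\hat\theta_j\in[-1,1)^n$ represent $\theta^{(t)}+j(\lambda-\mathbf 1)$ modulo $2\mathbb Z^n$. Since $s\equiv\mathbf 1$ modulo 2, (10) gives $\theta^{(t+j)}\equiv\hat\theta_j+o(1)$.

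By the discrepancy bound, for all but an $O(\epsilon)$ fraction of $j$, every coordinate of $\hat\theta_j$ has modulus in $[C'\epsilon,1-C'\epsilon]$, where $C'$ is a large constant. For these $j$, the bound $\|\theta\|_\infty\le1+C\epsilon$ forces $\theta^{(t+j)}=\hat\theta_j+o(1)$. Then (11) gives $s=\mathrm{sign}(\hat\theta_j)$.

Each product of two signs, or of a coordinate and a sign, is a bounded linear combination or integral of indicators of boxes. So its average over the $\hat\theta_j$ is within $O(\epsilon)$ of its mean under the uniform law on $[-1,1]^n$. These means are $I$ and $\frac12I$. ∎

#### Bounded Imbalance

After $t_3$, we have $u,v=e_1+O(\gamma)$ and $\sigma=1+o(1)$. For each hidden layer, split $a=(a_1,a_\perp)$ and $g=(g_1,g_\perp)$, and put $x=a_\perp/b$. The formulas for $\pi(Q_t)$ and $\xi$ give

$$g=\gamma\mu\big((s_1,s_\perp)+O(\epsilon)\big),\qquad x=-\gamma\mu\big(\theta_\perp+O(\epsilon)\big).\tag{12}$$

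Here $s_\perp,\theta_\perp$ are the column coordinates for $l=1$ and the row coordinates for $l=N-1$. They are empty for the other $l$. For example, when $l=1$ we have $x=c_1u_\perp/c_2$ and $\sigma v_1u_\perp=\xi_{\rm col}=-\gamma\sigma^2c_1^{-2}(\theta_{\rm col}+O(\epsilon))$.

Let $\nu_l=c_l^2$. By (4), (9) and (12),

$$\nu_l^+=\nu_l+2\eta h_{Q_t}(\bar{\mathbf W})+\sigma^2\gamma^2k_l/\nu_l+o(\gamma^2),\qquad k_l\in[\tfrac12,2d].$$

We claim that $\max_l\nu_l-\min_l\nu_l\le20d$ at all times. Suppose this holds at the current step. Since $\prod_l\nu_l=1+o(1)$, we have $\min_l\nu_l\le2$.

A difference $\nu_l-\nu_j\le20d-1$ cannot exceed $20d$ after one step. If instead $\nu_l-\nu_j>20d-1$, then $\nu_j\le3$ and $\nu_l\ge19d$. In that case the difference changes by at most $\sigma^2\gamma^2(\frac2{19}-\frac16)+o(\gamma^2)<0$.

This proves the claim. It follows that $\frac12(22d)^{1-N}\le\nu_l\le22d$, so the first condition in (8) cannot fail.

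#### Residual Dynamics

Fix a hidden layer. Split $Y$ into its first row $Y_1$ and its remaining rows $Y_\perp$, and put $\varrho=a_1/b$. Define

$$\Psi=\begin{pmatrix}bY_1+\varrho\,a_\perp^\top Y_\perp\\Y_\perp\end{pmatrix}.$$

Since $a_\perp=O(\gamma)$, we have $\|\Psi\|\asymp\|Y\|$. By (9), $a^+=a+bg+o(\gamma^2)$ and $b^+=b+g^\top a+o(\gamma^2)$. Up to errors of size $o(\gamma^2)\zeta$, it follows that

$$\begin{aligned}Y_\perp^+&=Y_\perp-(x+g_\perp)(g_1Y_1+g_\perp^\top Y_\perp),\\ b^+Y_1^+&=(1+g_\perp^\top x-g_1^2)\,bY_1-\varrho^+b^+g_\perp^\top Y_\perp,\\ \varrho^+(a_\perp^+)^\top Y_\perp^+&=\varrho^+(a_\perp+bg_\perp)^\top Y_\perp.\end{aligned}$$

Add the last two lines. The terms of order $\gamma$ in the increment of $\Psi$ cancel. Using $\varrho^+-\varrho=(1-\varrho^2)g_1+O(\gamma^2)$ and $b^+-b=b\varrho g_1+O(\gamma^2)$, we obtain

$$\Psi^+=(I+\Gamma)\Psi+o(\gamma^2)\zeta,\qquad\Gamma=\begin{pmatrix}g_\perp^\top x-g_1^2&b\,g_1\big((1-\varrho^2)x-\varrho^2g_\perp\big)^\top\\-b^{-1}g_1(x+g_\perp)&-(x+g_\perp)g_\perp^\top\end{pmatrix}.$$

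Over $H$ iterations, $\mu,\varrho,b$ change by $o(1)$. By (12) and Lemma 3, the average of $\Gamma$ over such a window is

$$-\gamma^2\mu^2\Big[\mathrm{diag}\Big(\frac{k+1}2,\ \frac12I_{k-1}\Big)+O(\epsilon)\Big].$$

For small $\epsilon$, the total norm of the matrices $\Psi$, over all hidden layers, therefore shrinks by a factor $1-cH\gamma^2$ in each window. Within a window it changes by a factor $1+o(1)$. Hence

$$\zeta^{(t)}\le C\zeta^{(t_3)}e^{-c\gamma^2(t-t_3)}.$$

The total change of the idle entries after $t_3$ is at most $C\eta\beta\zeta^{(t_3)}/\gamma^2=o(\beta)$. So the non-core entries remain $o(\beta)$, and no condition in (8) ever fails.

**Completing the proof.** In all three stages, $\mathbf W$ is bounded and within $O(\beta)=o(\eta)$ of $\mathcal V$. This gives the first part of Definition 1. After $t_3$,

$$\|X^{(t)}-X_\circ\|=O(\gamma+\beta^2)\le\eta,\qquad\sigma_2(X^{(t)})=O\big((\zeta^{(t)})^2\big),$$

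which gives the second part. ∎

## Appendix C. Proofs of Theorems 1 and 2

Fix $X_\circ\in\mathcal B$. Until C.3, assume the following:

- the matrices $A_1,\dots,A_n$ are deterministic;
- they satisfy (C2) and the part of (C1) concerning $\mathcal I=(1,\dots,n)$, with $4\le K=O(\sqrt m)$;
- the remaining $A_i$ are i.i.d. standard Gaussian.

Put $D=\|X^\star-X_\circ\|$ and $\Delta=(X^\star-X_\circ)/D$. Since $\pi_X(X^\star-X)$ is smooth in $X$ and vanishes at $X^\flat$, we have $\pi(\Delta)=O(m^{-1/2})$. For $i>n$, write

$$s_i^\circ A_i=r_i\Delta+B_i.$$

Then $r_i$ is half-normal, $B_i$ is standard Gaussian in $\Delta^\perp$, and the two are independent.

### C.1 Two Auxiliary Lemmas

**Lemma 4.** With probability $1-O(m^{-n-1})$, the data are direction-preserving and (C1) holds.

*Proof.* Condition (C1) follows from a union bound. For $m'$ Gaussian measurements, [19, Lemma 2.1] gives

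$$\mathbb P\Big(\sup_{\|Z\|=1}\Big|\frac1{m'}\sum_i|\langle A_i,Z\rangle|-\varphi\Big|>\frac{4d}{\sqrt{m'}}+s\Big)\le2e^{-m's^2/2}.$$

The first $n$ measurements contribute $O(m^{-1/2})$. So, except with probability $2e^{-cm^{1/5}}$, the average over all $m$ measurements is uniformly within $\delta_m=m^{-2/5}$ of $\varphi$.

On this event, every $Q\in\mathcal Q(X)$ satisfies $\|Q\|\le\varphi+\delta_m$ and $\langle Q,X^\star-X\rangle=f(X)\ge(\varphi-\delta_m)\|X^\star-X\|$. Therefore $\|Q-\bar Q(X)\|^2\le4\varphi\delta_m+\delta_m^2\le m^{-1/3}$. ∎

**Lemma 5.** There are $\rho,\delta_0,C>0$, depending only on $X^\star$, with the following property. Let $J=\{i:n<i\le(1-\delta_0)m\}$. For large $m$, there is an event of probability at least $1-C/K$, determined by $(A_i)_{i\in J}$, on which the inequality in (C4) holds for every $\lambda\in[-\epsilon,\epsilon]^n$.

*Proof.* For $z\in\Delta^\perp$, let

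$$\Upsilon(z)=\sum_{i\in J}2\langle B_i,z\rangle\,\mathbf 1\{r_i<\langle B_i,z\rangle\}\ \ge0.$$

We first find $\ell_0=\ell_0(\delta_0,d)>0$ such that, with probability at least $1-C/K$,

$$\Upsilon(z)\ge(1-\delta_0)\varphi|J|\,\|z\|^2-\tfrac K4\|z\|\qquad\text{for all }\|z\|\le\ell_0.\tag{13}$$

For a unit vector $w\in\Delta^\perp$, put

$$b_i=\langle B_i,w\rangle-\delta'\|B_i\|,\qquad T_i(w,\ell)=2b_i\,\mathbf 1\{r_i<\ell b_i\}.$$

The density of $r_i$ at zero is $\varphi$. So $\mathbb ET_i/\ell\to2\varphi\,\mathbb E(b_i)_+^2$ as $\ell\to0$, and this limit tends to $\varphi$ as $\delta'\to0$. Choose $\delta'$ and $\ell_0$ so that $\mathbb ET_i\ge(1-\delta_0/3)\varphi\ell$ for all $\ell\le\ell_0$. Since $\mathbb ET_i^2\le C\ell$, Chebyshev's inequality gives

$$\sum_{i\in J}T_i(w,\ell)\ge(1-2\delta_0/3)\varphi\ell|J|$$

except with probability $C/(\ell|J|)$. Take a union bound over a $\delta'$-net of unit vectors and the radii $\ell_j=(1+\delta_0/3)^jK/(4|J|)\le\ell_0$. The total failure probability is at most $C/K$.

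If $z/\|z\|$ is within $\delta'$ of $w$ and $\ell_j\le\|z\|<\ell_{j+1}$, then $\Upsilon(z)\ge\|z\|\sum_iT_i(w,\ell_j)$, which gives (13). If $\|z\|<K/(4|J|)$, the right side of (13) is nonpositive. This proves (13).

Now let $Z$ be as in (C4), and let $s_i$ be the signs defining $Q$. With $s_i^\circ=\lambda_i$ for $i\le n$,

$$m\langle Q_\circ-Q,Z\rangle=\sum_i(s_i^\circ-s_i)\langle A_i,Z\rangle.$$

Every summand is nonnegative, because $\mathrm{Sign}$ is monotone. By (C1) and (C2), the first $n$ summands total at least

$$(1-\epsilon)K\big((1-\epsilon)(1-\rho)-2n\rho\big)\|Z\|\ge\tfrac K2\|Z\|$$

when $\rho$ is small.

Write $Z=z_0\Delta+(D-z_0)z$ with $z\in\Delta^\perp$. Then $|z_0|\le(\rho+o(1))\|Z\|$, and $\|z\|\le\ell_0$ for small $\rho$. For $i\in J$, the sign flips whenever $r_i<\langle B_i,z\rangle$. In that case,

$$s_i^\circ\langle A_i,Z\rangle=r_iz_0+(D-z_0)\langle B_i,z\rangle\ge(D-2|z_0|)\langle B_i,z\rangle.$$

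By (13), the summands in $J$ total at least

$$(D-2|z_0|)\Upsilon(z)\ge\big(1-2\delta_0-O(\rho)-o(1)\big)\chi m\|Z\|^2-\tfrac K4\|Z\|.$$

Choose $\delta_0$, and then $\rho$, so that the factor in parentheses exceeds $(1+\sigma_2)/2$. Since $K/2-K/4\ge1$, (C4) follows. ∎

Fix this $\rho$, and take $\epsilon,L,\mathcal G$ from Proposition 1.

### C.2 Proof of Theorem 2

Take $X_\circ=X^\flat$ and $K=K_0\sqrt{m-n}$. The first $n$ residuals vanish, $\mathsf B=I$ and $\pi(\Delta)=0$. The equation $\pi(Q_\circ)=0$ has the solution

$$\lambda=-K^{-1}\sum_{i>n}\pi(B_i)\sim\mathcal N(0,K_0^{-2}I).$$

Choose $K_0$, and then $H$, so that $\lambda\in\mathcal M_{\epsilon,H}$ with probability at least $1-\delta/3$. Choose a compact set $\mathcal G_0\subset\mathcal G$ with $\mathbb P(\mathbf G\in\mathcal G_0)\ge1-\delta/3$. By Lemmas 4 and 5, the remaining hypotheses of Proposition 1 hold with probability $1-o(1)$. ∎

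### C.3 Proof of Theorem 1

Choose $H$ so that $\mathcal M_{\epsilon,H}$ has positive volume. Fix a constant $K\ge4$ for which the event of Lemma 5 has probability at least $0.9$. Fix a compact set $\mathcal G_0\subset\mathcal G$ with $\mathbb P(\mathbf G\in\mathcal G_0)\ge1/2$.

Call a pair $(\mathcal I,X_\circ)$ *good* if the data are direction-preserving and $X_\circ$ is a corner with these parameters and this ordered set $\mathcal I$.

**There is at most one good pair.** Suppose that $X_\circ$ and $X_\circ'$ are both corners. By Proposition 1, a single trajectory is eventually within $\eta$ of both. Since $\eta$ can be arbitrarily small, they coincide. Then (C1) determines the set $\mathcal I$, and (C2) determines its order.

Let $\mathcal N$ be the number of good pairs with $\mathcal I=(1,\dots,n)$. By exchangeability,

$$\mathbb P(\text{a good pair exists})=m(m-1)\cdots(m-n+1)\,\mathbb E\mathcal N.\tag{14}$$

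**A fixed candidate.** Return to the setting at the start of this appendix. Let $J'$ be the set of indices $i>n$ outside $J$, so that $|J'|\asymp m$. Condition (C3) says that

$$\pi\Big(\sum_{i>n}s_i^\circ A_i\Big)\in-K\mathsf B^\top\mathcal M_{\epsilon,H}.$$

The set on the right is bounded, and its volume is bounded below.

Condition on $(A_i)_{i\in J}$ and $(r_i)_{i\in J'}$. The vector on the left is then Gaussian, with covariance $|J'|\big(I-\pi(\Delta)\pi(\Delta)^\top\big)$ and mean

$$\pi(\Delta)\sum_{i>n}r_i+\sum_{i\in J}\pi(B_i).$$

This mean has expected norm $O(\sqrt m)$. So, with probability at least $0.8$, its norm is at most $C\sqrt m$ and the event of Lemma 5 holds. On that event, the conditional density is at least $cm^{-n/2}$ throughout the target set. Subtracting the failure probability in Lemma 4 gives

$$\mathbb P\big(((1,\dots,n),X_\circ)\text{ is good}\big)\ge cm^{-n/2}.\tag{15}$$

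This bound is uniform in $X_\circ\in\mathcal B$ and in the admissible $A_1,\dots,A_n$.

**Counting.** We use the area formula, as in the Kac–Rice method [20]. Let $E_0=(X^\star-X^\flat)/\|X^\star-X^\flat\|$. For $i\le n$, write $A_i=t_iE_0+A_i'$ with $A_i'\perp E_0$. Since $E_i\perp E_0$, the event

$$\mathcal E=\big\{\|A_i'-KE_i\|\le\epsilon K/(2n)\text{ for all }i\le n\big\}$$

has a positive probability that does not depend on $m$.

Given the $A_i'$, the first $n$ residuals vanish at $X\in\mathcal B$ exactly when

$$t_i=t_i(X):=-\frac{\langle A_i',X^\star-X\rangle}{\langle E_0,X^\star-X\rangle},\qquad i\le n.$$

On $\mathcal E$, we have $t_i(X)=O(m^{-1/2})$, because $A_i'\perp X^\star-X^\flat$. For large $m$, the matrices $A_i=t_i(X)E_0+A_i'$ therefore satisfy $\|A_i\|\le2K$ and (C2) at $X$.

Differentiating $\langle A_i,X^\star-X\rangle=0$ shows that the map $X\mapsto t(X)$ has Jacobian

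$$\mathcal J(X)=\frac{K^n|\det\mathsf B|}{\langle E_0,X^\star-X\rangle^n}\ge c.$$

Let $\mathsf p$ be the standard Gaussian density on $\mathbb R^n$. The area formula, Fubini's theorem and (15) give

$$\mathbb E\mathcal N\ge\mathbb E\Big[\mathbf 1_{\mathcal E}\int_{\mathcal B}\mathsf p(t(X))\,\mathcal J(X)\,cm^{-n/2}\,dX\Big]\ge c\,\mathrm{vol}(\mathcal B)\,m^{-n/2}\ge cm^{-n}.$$

By (14), a good pair exists with probability at least $2q$, for a constant $q>0$ that does not depend on $m$. Independently, $\mathbf G\in\mathcal G_0$ with probability at least $1/2$. Proposition 1 completes the proof. ∎
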